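# Locality and domain-independent error estimates for the pure Neumann control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed control of a diffusion equation with pure Neumann boundary conditions, the control satisfies a zero average constraint in addition to its pointwise bounds. We ask whether this constraint really couples distant parts of the domain. We work in dimension at most three, with uniform local geometry, uniformly elliptic measurable coefficients and a fixed control cost. We assume that some bounded control, with a margin from the bounds, tracks the target with bounded error. The optimal control is then inactive on a definite part of every ball of a fixed radius. It follows that perturbations decay exponentially in space, and that local gradient discretisations satisfy weighted error estimates once a local resolution threshold is met. The constants depend neither on the size of the domain nor on a global Poincaré constant. An explicit example shows that exponential decay can fail without the margin.

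## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. We study the optimal control problem

$$
\begin{aligned}
&\min_{u\in\mathcal U_{\rm ad}}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\\
&-\operatorname{div}(A\nabla y)=u+f\ \text{ in }\Omega,\qquad A\nabla y\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad \int_\Omega y=0 .
\end{aligned}\tag{1.1}
$$

The norm and scalar product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. The matrix $A$ is measurable, symmetric, bounded and uniformly elliptic, $\alpha>0$, and $f,y_d\in L^2(\Omega)$ have zero average. For constants $-\infty\le a<0<b\le\infty$,

$$
\mathcal U_{\rm ad}=\Big\{u\in L^2(\Omega):\ a\le u\le b,\ \int_\Omega u=0\Big\}.
$$

Droniou, Nataraj and Shylaja [5] analysed (1.1) with the gradient discretisation method (GDM) [3]. They showed that the optimal control is a cut-off of the adjoint state, after a translation fixed by one scalar equation over all of $\Omega$. Their error constants depend on $\Omega$ and on a discrete Poincaré constant, which is at least $\ell/\sqrt{12}$ for conforming elements on $(0,\ell)^d$.

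Both features suggest that the problem is global, and we ask whether it is. *Do the optimal control and its discretisation error near a point depend on the data and the mesh far away? Must the error constants grow with the domain?*

The equation has no reaction term to damp perturbations. Damping can only come from the control, which does not respond where it is held at a bound. The answer therefore depends on the unknown active set. Under the assumptions (H1)–(H3) of Subsection 2.1, which concern only the data, we

- bound the adjoint state in $L^\infty$ independently of the size of $\Omega$, and prove that the control is inactive on a definite part of every ball of a fixed radius (Theorem 3.1);
- show that the effect of changing the data, or the domain itself, decays exponentially with distance, even for changes that are not small (Theorem 3.3);
- derive weighted error estimates, free of any global Poincaré constant, for local gradient discretisations that resolve the solution locally (Theorems 3.4 and 3.6);
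- show that the uniform bound and the exponential decay can both fail if the margin in (H3) is removed (Proposition 4.1).

The closest earlier work on spatial decay is that of Göttlich, Schaller and Worthmann [8], extended to general evolution equations in [7]. They prove exponential decay for linear-quadratic problems without control constraints, under stabilisability and detectability assumptions that are uniform in the domain. Shin, Anitescu and Zavala [14] allow inequality constraints in finite-dimensional programs on graphs. They treat small perturbations, and obtain uniform rates by assuming a uniform second order condition and uniform linear independence of the constraints active at the solution. Grüne and Sperl [10] treat the zero solution of a class of nonlinear network problems under a controllability assumption. For (1.1), the counterpart of these assumptions is that the inactive set has no large gaps. Our main contribution is to derive this property from optimality.

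On the numerical side, the post-processing used below is due to Meyer and Rösch [11] and was carried over to the GDM in [4, 5]. We know of no earlier error estimate for (1.1) that is local, or uniform in the size of the domain.

Section 2 contains the assumptions and the class of discretisations. The main results are stated in Section 3, and Section 4 discusses the margin assumption. The proofs of the main results are in the appendix, Section 5.

We end the introduction with the optimality conditions. Set $\mathfrak a(v,w)=(A\nabla v,\nabla w)$ and $\beta(s)=\min(b,\max(a,s))$. Problem (1.1) has a unique solution $(\bar y,\bar u)$. By the projection lemmas of [5, Subsection 3.4], there is a unique $\bar p\in H^1(\Omega)$ such that, for all $w\in H^1(\Omega)$,

$$
\mathfrak a(\bar y,w)=(\bar u+f,w),\qquad
\mathfrak a(\bar p,w)=(\bar y-y_d,w),\qquad
\bar u=\beta(\phi),\quad\phi:=-\bar p/\alpha .\tag{1.2}
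$$

**Remark 1.1 (The averages are automatic).** Taking $w=1$ in (1.2) gives $\int\bar u=\int\bar y=0$. By convexity, every solution of (1.2) therefore solves (1.1). We use this system without side conditions, and never prescribe the average of $\bar p$.

## 2. GDM for the Neumann problem on large domains

### 2.1. Assumptions on the data

Let $\delta(x,x')$ be the infimum of the lengths of paths joining $x$ to $x'$ in $\Omega$, and let $B(x,r)=\{x'\in\Omega:\delta(x,x')<r\}$. The average of $w$ on $B(x,2)$ is denoted by $\langle w\rangle_x$, and

$$
[w]_q=\sup_{x\in\Omega}\|w\|_{L^q(B(x,1))}.
$$

We fix $\Lambda\ge2$ and make the following assumptions.

**(H1)** [*Local geometry*] For all $x\in\Omega$ and $w\in H^1(\Omega)$,
$$
|B(x,1)|\ge\Lambda^{-1},\qquad \|w-\langle w\rangle_x\|_{L^3(B(x,2))}\le\Lambda\|\nabla w\|_{L^{5/3}(B(x,\Lambda))}.
$$

**(H2)** [*Coefficients*] The number $\alpha$ and the eigenvalues of $A$ lie in $[\Lambda^{-1},\Lambda]$.

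**(H3)** [*Margin*] There is $u_0\in\mathcal U_{\rm ad}$, with state $y_0$, such that almost everywhere
$$
a+\Lambda^{-1}\le u_0\le b-\Lambda^{-1},\qquad |u_0|\le\Lambda,\qquad |y_0-y_d|\le\Lambda .
$$

These assumptions persist when $\Lambda$ is increased. Since $u_0$ has zero average, (H3) implies $a\le-\Lambda^{-1}$ and $b\ge\Lambda^{-1}$. Throughout,

$$
X\lesssim Y\ \text{ means }\ X\le CY\ \text{ with $C$ depending only on }\Lambda .
$$

Any further dependence is shown by a subscript.

Assumption (H1) does not restrict the size of $\Omega$. For convex domains, its second part follows from the first, with a larger $\Lambda$, by the potential estimates in [6, Lemmas 7.12 and 7.16]. It thus holds uniformly for the dilates $\ell\Omega_0$, $\ell\ge1$, of a convex domain. It also holds uniformly for all Lipschitz domains made of unit lattice cubes, because only finitely many local configurations occur.

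Assumption (H3) holds with $u_0=-f$ and $y_0=0$ if $|f|,|y_d|\le\Lambda$ and $a+\Lambda^{-1}\le-f\le b-\Lambda^{-1}$. In particular it covers $f=0$ with any bounded target.

For $\gamma\ge0$, let $\mathcal W_\gamma$ be the set of positive functions $\omega$ such that $\omega(x)\le e^{\gamma\delta(x,x')}\omega(x')$ for all $x,x'$. These weights satisfy $|\nabla\omega|\le\gamma\omega$. The main examples are $\omega=1$ and

$$
\omega_{x,\gamma}=e^{-\gamma\delta(x,\cdot)} .
$$

### 2.2. Local gradient discretisations

As in [5, Definition 2.1], a gradient discretisation $\mathcal D$ consists of a finite-dimensional space $X_{\mathcal D}$ and linear maps $\Pi_{\mathcal D}:X_{\mathcal D}\to L^2(\Omega)$ and $\nabla_{\mathcal D}:X_{\mathcal D}\to L^2(\Omega)^d$. The kernel of $\nabla_{\mathcal D}$ is spanned by an element $1_{\mathcal D}$ with $\Pi_{\mathcal D}1_{\mathcal D}=1$. Controls are piecewise constant on a mesh $\mathcal T$, and $\mathcal P$ is the $L^2$ projection onto such functions. We set

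$$
\mathfrak a_{\mathcal D}(v,w)=(A\nabla_{\mathcal D}v,\nabla_{\mathcal D}w),\qquad
\|v\|_\omega=\|\omega\Pi_{\mathcal D}v\|+\|\omega\nabla_{\mathcal D}v\| .
$$

For $v\in H^1(\Omega)$, likewise, $\|v\|_\omega=\|\omega v\|+\|\omega\nabla v\|$.

**Definition 2.1 (Local gradient discretisation).** The pair $(\mathcal D,\mathcal T)$ is *local* if every cell has $\delta$-diameter at most $1$ and the following hold for all $v\in X_{\mathcal D}$.

**(L1)** For all $x\in\Omega$,
$$
\|\Pi_{\mathcal D}v-\langle\Pi_{\mathcal D}v\rangle_x\|_{L^2(B(x,2))}\le\Lambda\|\nabla_{\mathcal D}v\|_{L^2(B(x,\Lambda))}.
$$

**(L2)** For all $\gamma\in[0,1]$ and $\omega\in\mathcal W_\gamma$, there is $v^\omega\in X_{\mathcal D}$ such that
$$
\|\omega^{-1}\Pi_{\mathcal D}v^\omega-\omega\Pi_{\mathcal D}v\|+\|\omega^{-1}\nabla_{\mathcal D}v^\omega-\omega\nabla_{\mathcal D}v\|\le\Lambda\gamma\|v\|_\omega .
$$

The element $v^\omega$ replaces the product $\omega^2v$. Property (L2) is a weak form of the superapproximation property of Nitsche and Schatz [13].

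### 2.3. Examples

Assume (H1), and let $\mathcal T$ be a shape-regular conforming simplicial mesh with cell diameters $h_K\le1$. Quasi-uniformity is not required. The four examples of [5, Subsection 2.2] are then local, after increasing $\Lambda$ according to the shape regularity. They are the conforming, non-conforming and mass-lumped non-conforming $\mathbb P_1$ elements, and the hybrid mimetic mixed method with cell points at the centroids.

To check this, note that in each method the reconstructions on a cell $K$ depend on unknowns $v_i$, $i\in I_K$, located at points $x_i\in\overline K$. The gradient vanishes on $K$ exactly when these unknowns are equal. Scaling and equivalence of norms give

$$
\begin{gathered}
\|\Pi_{\mathcal D}v\|_{L^2(K)}+h_K\|\nabla_{\mathcal D}v\|_{L^2(K)}\simeq|K|^{1/2}\max_{i\in I_K}|v_i|,\\
|K|^{1/2}\max_{i,j\in I_K}|v_i-v_j|\lesssim h_K\|\nabla_{\mathcal D}v\|_{L^2(K)} .
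\end{gathered}
$$

For (L2), take $v_i^\omega=\omega(x_i)^2v_i$. If $\omega_K$ is a value of $\omega$ on $K$, the unknowns of $v^\omega-\omega_K^2v$ on $K$ are $O(\gamma h_K\omega_K^2\max_{I_K}|v_i|)$. The first relation then gives (L2).

For (L1), let $Jv$ be the continuous piecewise linear function whose value at each vertex is one of the unknowns of an adjacent cell. The cells around a vertex are connected through faces, and cells sharing a face share an unknown. The second relation therefore gives
$$
\|\Pi_{\mathcal D}v-Jv\|_{L^2(K)}+\|\nabla Jv\|_{L^2(K)}\lesssim\|\nabla_{\mathcal D}v\|_{L^2(N_K)},
$$
where $N_K$ is the union of the cells touching $K$. Applying (H1) to $Jv$ yields (L1).

### 2.4. Weighted measures of accuracy

For a linear form $r$, set $\|r\|_{*,\omega}=\sup_{v\ne0}|r(v)|/\|v\|_{1/\omega}$. A function $g\in L^2(\Omega)$ is identified with $v\mapsto(g,\Pi_{\mathcal D}v)$, so that $\|g\|_{*,\omega}\le\|\omega g\|$. For $\psi\in\{\bar y,\bar p\}$, define

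$$
\begin{aligned}
\operatorname{err}_\omega(\psi,v)&=\|\omega(\Pi_{\mathcal D}v-\psi)\|+\|\omega(\nabla_{\mathcal D}v-\nabla\psi)\|,\\
\operatorname{WS}_\omega(\psi)&=\min_{v\in X_{\mathcal D}}\operatorname{err}_\omega(\psi,v)+\max_{v\ne0}\frac{|(\operatorname{div}(A\nabla\psi),\Pi_{\mathcal D}v)+(A\nabla\psi,\nabla_{\mathcal D}v)|}{\|v\|_{1/\omega}} .
\end{aligned}
$$

These are weighted versions of the usual consistency and limit-conformity errors of the GDM. Finally, let

$$
\mathcal E(\omega)=\operatorname{WS}_\omega(\bar y)+\operatorname{WS}_\omega(\bar p)+\|\omega(\bar p-\mathcal P\bar p)\| .
$$

## 3. Main results for the control problem and its GDM approximation

### 3.1. Uniform bounds and locality

Let $\tau=1/(2\Lambda)$ and $I=\{a+\tau<\phi<b-\tau\}$. On this set the control is at distance more than $\tau$ from both bounds.

**Theorem 3.1 (Uniform bounds and thickness of the inactive set).** *Under (H1)–(H3),*
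$$
\|\bar y-y_d\|_{L^\infty(\Omega)}+\|\bar p\|_{L^\infty(\Omega)}+\|\bar u\|_{L^\infty(\Omega)}+[\nabla\bar p]_2\lesssim1.\tag{3.1}
$$
*Moreover, there are $R_0\ge1$ and $\mu>0$, depending only on $\Lambda$, such that*
$$
|I\cap B(x,R_0)|\ge\mu\qquad\text{for all }x\in\Omega.\tag{3.2}
$$

**Remark 3.2.** In [5], the translation of the adjoint is unique because $c\mapsto\int_\Omega\beta(\phi+c)$ has a positive, but unquantified, slope. By (3.2) and (5.1) below, this slope is at least $|I|\gtrsim|\Omega|$ for $|c|\le\tau$. Every ball of radius $R_0$ contributes to it.

**Theorem 3.3 (Exponential locality).** *There is $\gamma\in(0,1]$, depending only on $\Lambda$, with the following properties. Let two problems (1.1) have the same $\alpha,a,b$, and data $(\Omega_i,A_i,f_i,y_{d,i})$, $i=1,2$, that both satisfy (H1)–(H3).*

*(i) If $\Omega_1=\Omega_2$ and $A_1=A_2$, then for all $\omega\in\mathcal W_\gamma$,*
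$$
\|\omega(\bar u_1-\bar u_2)\|+\|\bar y_1-\bar y_2\|_\omega+\|\bar p_1-\bar p_2\|_\omega\lesssim\|\omega(f_1-f_2)\|+\|\omega(y_{d,1}-y_{d,2})\| .
$$

*(ii) Let $D_r$ be the Euclidean ball of radius $r$ about a fixed point. If the two domains and their data coincide in $D_r$ for some $r\ge3$, then, with $U=\Omega_1\cap D_1$,*
$$
\|\bar u_1-\bar u_2\|_{L^2(U)}+\|\bar y_1-\bar y_2\|_{H^1(U)}+\|\bar p_1-\bar p_2\|_{H^1(U)}\lesssim e^{-\gamma r/2}.
$$

In (ii), the two controls satisfy different integral constraints, over domains whose sizes may be unrelated. They nevertheless agree near the centre of the ball up to an exponentially small error.

### 3.2. Basic error estimates

The gradient scheme seeks $\bar y_{\mathcal D},\bar p_{\mathcal D}\in X_{\mathcal D}$ such that, for all $v\in X_{\mathcal D}$,

$$
\begin{gathered}
\mathfrak a_{\mathcal D}(\bar y_{\mathcal D},v)=(\bar u_h+f,\Pi_{\mathcal D}v),\qquad
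\mathfrak a_{\mathcal D}(\bar p_{\mathcal D},v)=(\Pi_{\mathcal D}\bar y_{\mathcal D}-y_d,\Pi_{\mathcal D}v),\\
\bar u_h=\beta(-\alpha^{-1}\mathcal P\Pi_{\mathcal D}\bar p_{\mathcal D}).
\end{gathered}\tag{3.3}
$$

The choice $v=1_{\mathcal D}$ gives the zero averages. This is therefore the scheme of [5], with the adjoint selected there by the discrete projection formula.

**Theorem 3.4 (Weighted error estimates).** *Assume (H1)–(H3), and let $(\mathcal D,\mathcal T)$ be local. There are $\gamma\in(0,1]$ and $\varepsilon_0>0$, depending only on $\Lambda$, such that if*
$$
\mathcal E_{\rm loc}:=\sup_{x\in\Omega}\mathcal E(\omega_{x,\gamma})\le\varepsilon_0,\tag{3.4}
$$
*then (3.3) has exactly one solution and, for all $\omega\in\mathcal W_\gamma$,*
$$
\|\omega(\bar u_h-\bar u)\|+\operatorname{err}_\omega(\bar y,\bar y_{\mathcal D})+\operatorname{err}_\omega(\bar p,\bar p_{\mathcal D})\lesssim\mathcal E(\omega).\tag{3.5}
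$$

**Remark 3.5.** With $\omega=1$, (3.5) has the form of the basic estimates of [5], but its constant involves neither the size of $\Omega$ nor the discrete Poincaré constant. With $\omega=\omega_{x,\gamma}$, it shows that approximation errors at distance $r$ from $x$ enter the error near $x$ with a factor $e^{-\gamma r}$. Condition (3.4) is itself local, so the global error $\mathcal E(1)$ may be arbitrarily large.

### 3.3. Super-convergence of the post-processed control

Let $\tilde u_h=\beta(-\alpha^{-1}\Pi_{\mathcal D}\bar p_{\mathcal D})$. For $\psi\in\{\bar y,\bar p\}$, define $R_{\mathcal D}\psi\in X_{\mathcal D}$ by the gradient scheme with a reaction term:
$$
\mathfrak a_{\mathcal D}(R_{\mathcal D}\psi,v)+(\Pi_{\mathcal D}R_{\mathcal D}\psi,\Pi_{\mathcal D}v)=(\psi-\operatorname{div}(A\nabla\psi),\Pi_{\mathcal D}v)\qquad\forall v\in X_{\mathcal D}.
$$

**Theorem 3.6 (Post-processed control).** *Under the assumptions of Theorem 3.4, including (3.4), for all $\omega\in\mathcal W_\gamma$,*
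$$
\|\omega(\tilde u_h-\bar u)\|\lesssim\sum_{\psi\in\{\bar y,\bar p\}}\|\omega(\Pi_{\mathcal D}R_{\mathcal D}\psi-\psi)\|+\|\beta(\mathcal P\phi)-\bar u\|_{*,\omega}.
$$

To obtain rates, let $\Omega_{\rm cr}$ be the union of the cells on which none of the three conditions $\bar u=a$, $\bar u=b$, $a<\bar u<b$ holds almost everywhere. The condition on $\Omega_{\rm cr}$ below is the local form of the assumption used in [5, 11].

**Corollary 3.7 (Rates for conforming elements).** *Assume (H1)–(H3), $\bar y,\bar p\in H^2(\Omega)$ and $[D^2\bar y]_2+[D^2\bar p]_2\le\Lambda$. Use conforming $\mathbb P_1$ elements on a mesh of size $h$, with shape regularity at most $\Lambda$. There is $h_0>0$, depending only on $\Lambda$, such that for $h\le h_0$,*
$$
[\bar u_h-\bar u]_2+[\nabla_{\mathcal D}\bar y_{\mathcal D}-\nabla\bar y]_2+[\nabla_{\mathcal D}\bar p_{\mathcal D}-\nabla\bar p]_2\lesssim h .
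$$
*Suppose also that $\Omega$ is convex, $A={\rm Id}$, $|\nabla\bar p|\le\Lambda$, and $|\Omega_{\rm cr}\cap B(x,1)|\le\Lambda h$ for all $x$. Then, for $q\in[2,\infty)$, with $q\le6$ if $d=3$,*
$$
|\Omega|^{-1/2}\|\tilde u_h-\bar u\|\lesssim_q h^{2-1/q}.
$$

## 4. Discussion on the margin assumption

For bounded targets, and under (H1)–(H2), assumption (H3) says that the optimal solution stays bounded when the source is slightly increased.

Indeed, suppose (H3) holds and $|y_d|\le\Lambda$, and let $s=1+1/(2\Lambda^2)$. The pair $(sy_0,su_0)$ gives (H3) for the source $sf$, with a larger constant, so Theorem 3.1 applies to that source. Conversely, suppose that for some $s>1$ the source $sf$ has a bounded optimal pair $(y,u)$. Then $(y/s,u/s)$ gives (H3) for $f$, with margin at least $(1-1/s)\min(|a|,b)$.

The next example concerns the borderline case, in which the margin is zero.

**Proposition 4.1 (Failure without margin).** *Let $\Omega=(-\ell,\ell)$ with $\ell\ge4$, and let $A=\alpha=b=-a=1$. There are a source $f$ and two targets, all of zero average, with the following properties. The source satisfies $|f|\le1$. The targets are bounded independently of $\ell$ and coincide on $(1-\ell,\ell-1)$. The corresponding solutions satisfy*
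$$
\bar u_2(x)-\bar u_1(x)\ge\frac x\ell\quad\text{on }[0,\tfrac12],\qquad\|\bar p_2\|_{L^\infty(\Omega)}\ge\frac{(\ell-2)^2}{48\,\ell}.
$$

Here $u_0=-f$ and $y_0=0$ meet all of (H3), uniformly in $\ell$, except that $u_0$ touches the bounds. Both (3.1) and the conclusions of Theorem 3.3 fail.

*Proof.* All functions are defined on $[0,\ell]$ and extended as odd functions. Fix a smooth nondecreasing $\phi_1$ that equals $x$ on $[0,1]$ and is constant on $[2,\infty)$. With $f=-\beta(\phi_1)$ and $y_{d,1}=-\phi_1''$, the pair $\bar y_1=0$, $\bar p_1=-\phi_1$ solves (1.2).

Consider the equations
$$
n(t)=\min(w(t),1-t),\qquad Y(s)=\int_0^1\min(s,t)\,n(t)\,dt,\qquad w(x)=\frac x\ell+\int_0^x(x-s)Y(s)\,ds .
$$
They define a contraction of ratio $1/4$ on nonnegative functions $w\in C([0,1])$. Take its fixed point, extend $Y$ and $w$ to $[0,\ell]$ by the same formulas, and extend $n$ by zero.

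Then $-Y''=n$ and $w''=Y$. Also $w\le4/(3\ell)$ on $[0,1]$, so $0\le Y\le1/\ell$. Since $n(t)\ge t/\ell$ on $[0,\frac12]$, the function $Y$ equals a constant $m\ge1/(24\ell)$ on $[1,\ell]$. Put $k=w'(\ell)\le2$ and
$$
\phi_2=\phi_1+w-\tfrac k2(x-\ell+1)_+^2,\qquad y_{d,2}=y_{d,1}+k\mathbf 1_{(\ell-1,\ell)} .
$$

The derivative of $\phi_2-\phi_1$ is positive on $[0,\ell-1]$, affine on $[\ell-1,\ell]$ and zero at $\ell$. Hence $\phi_2\ge\phi_1$ and $\beta(\phi_2)-\beta(\phi_1)=n$. It follows that $\bar y_2=Y$ and $\bar p_2=-\phi_2$ solve (1.2) for the second target. Finally, $\bar u_2-\bar u_1=n$ and $\phi_2(\ell-1)\ge m(\ell-2)^2/2$. ∎

**Remark 4.2 (Scope).** The constants in Section 3 are not claimed to be uniform as $\alpha\to0$. Domains with arbitrarily thin necks and coefficients with unbounded contrast are not covered with a fixed $\Lambda$.

## 5. Appendix

We first collect three consequences of the volume bounds $\Lambda^{-1}\le|B(x,r)|\le(2r)^d$, which hold for $r\ge1$.

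**Lemma 5.1.** *Assume (H1) and let $r\ge1$.*

*(i) For $\omega\in\mathcal W_2$ and $g\ge0$,*
$$
\int_\Omega\omega(x)\Big(\int_{B(x,r)}g\Big)dx\simeq_r\int_\Omega\omega g,\qquad\text{and hence}\qquad\int_\Omega\omega g\lesssim[g]_1\int_\Omega\omega.\tag{5.1}
$$

*(ii) For $0<\varepsilon\le2$, we have $1\lesssim\int_\Omega\omega_{x,\varepsilon}\lesssim\varepsilon^{-d}$.*

*(iii) If $\|w-\langle w\rangle_x\|_{L^2(B(x,2))}\lesssim\|G\|_{L^q(B(x,\Lambda))}$ for all $x$, then*
$$
\|w-\langle w\rangle_x\|_{L^2(B(x,r))}\lesssim_r\|G\|_{L^q(B(x,r+\Lambda))}.\tag{5.2}
$$

*Proof.* Item (i) follows from Fubini's theorem, since $\omega(x)\simeq_r\omega(x')$ when $\delta(x,x')<r$. Item (ii) follows from the lower volume bound and $\delta(x,x')\ge|x-x'|$.

For (iii), suppose $\delta(x',x'')\le1$. Then $B(x',1)\subset B(x',2)\cap B(x'',2)$, so
$$
|\langle w\rangle_{x'}-\langle w\rangle_{x''}|\lesssim\|G\|_{L^q(B(x',\Lambda))}+\|G\|_{L^q(B(x'',\Lambda))}.
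$$
Each $x'\in B(x,r)$ is reached from $x$ by at most $r+1$ such steps within $B(x,r)$. Thus $\|w-\langle w\rangle_x\|_{L^2(B(x',2))}$ is bounded as in (5.2). By the volume bounds, a maximal $2$-separated subset of $B(x,r)$ has $\lesssim_r1$ points. The balls of radius $2$ about these points cover $B(x,r)$. ∎

### Proof of Theorem 3.1

Put $y=\bar y-y_0$ and $g=y_d-y_0$, so that $|g|\le\Lambda$ and
$$
\mathfrak a(y,w)=(\bar u-u_0,w),\qquad\mathfrak a(\bar p,w)=(y-g,w)\qquad\forall w\in H^1(\Omega).\tag{5.3}
$$
In dimension $d\le3$, weak solutions of a Neumann problem on a bounded Lipschitz domain with an $L^2$ source are bounded [15, Section 4.2]. Hence $y,\bar p,\bar u\in H^1(\Omega)\cap L^\infty(\Omega)$. We use this only qualitatively.

**Step 1: a subsolution.** Define
$$
\Psi(s)=\max_{t\in[a,b]\cap\mathbb R}\Big(-st-\frac\alpha2t^2\Big),\qquad T=1+y^2+2\Psi(\bar p),\qquad M=\|T\|_{L^\infty(\Omega)}.
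$$
The maximum is attained at $t=\beta(-s/\alpha)$, and $\Psi'(s)=-\beta(-s/\alpha)$. Since $-\bar p\bar u\ge\alpha\bar u^2$, we have $\frac\alpha2\bar u^2\le\Psi(\bar p)\le-\bar p\bar u$. The choices $t=\pm\Lambda^{-1}$ give $|\bar p|\lesssim1+\Psi(\bar p)$. Therefore
$$
T\ge1,\qquad|y|+|\bar u|\lesssim T^{1/2},\qquad|\bar p|\lesssim T.\tag{5.4}
$$

By (H3), the value $t=(1+\Lambda^{-2})u_0$ is also admissible. This gives $u_0\bar p\ge-(\Psi(\bar p)+C)/(1+\Lambda^{-2})$, and so
$$
-(\bar u-u_0)\bar p\ge\frac{\Psi(\bar p)}{1+\Lambda^2}-C.
$$
Hence, with $c>0$ and $C$ depending only on $\Lambda$,
$$
(y-g)y-(\bar u-u_0)\bar p\ge cT-C.\tag{5.5}
$$

Let $\chi=\mathbf 1_{\{a<\phi<b\}}$. Then $\nabla\bar u=-\alpha^{-1}\chi\nabla\bar p$ and $\nabla T=2y\nabla y-2\bar u\nabla\bar p$. For $0\le\zeta\in H^1\cap L^\infty$, test the equations (5.3) with $2y\zeta$ and $-2\bar u\zeta$ respectively, and add. The terms in $\bar uy$ cancel, leaving
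$$
\mathfrak a(T,\zeta)+2\int\zeta\big(A\nabla y\cdot\nabla y+\alpha^{-1}\chi A\nabla\bar p\cdot\nabla\bar p\big)=2\int\zeta(g\bar u-u_0y)\lesssim\int\zeta T^{1/2}.\tag{5.6}
$$

**Step 2: control of $M$ by local averages.** We apply Moser's iteration [12] to the norms $[\cdot]_q$. For $q\ge2$, take $\zeta=\omega T^{q-1}$ in (5.6), with $\omega=\omega_{x,1}$. Since $T\ge1$, Young's inequality gives
$$
\int\omega T^{q-2}|\nabla T|^2\lesssim\int\omega T^q,
$$
uniformly in $q$. For $v=T^{q/2}$, Lemma 5.1 then yields $\int\omega(v^2+|\nabla v|^2)\lesssim q^2[v]_2^2$. By (H1), $[v]_3\lesssim q[v]_2$, that is,
$$
[T]_{3q/2}\le(Cq)^{2/q}[T]_q .
$$
Iterating over $q=2(3/2)^j$ gives $M\lesssim[T]_2\le M^{1/2}[T]_1^{1/2}$. Thus
$$
M\lesssim[T]_1.\tag{5.7}
$$

**Step 3: a weighted energy estimate.** We choose a weight whose decay rate depends on the size of the solution, a device used by Zelik for the Navier–Stokes equations [16]. Let
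$$
\omega=\omega_{x,\varepsilon},\qquad\varepsilon=\kappa M^{-1/4},
$$
with $\kappa\in(0,1]$ to be fixed. Taking $\zeta=\omega T$ in (5.6) and using Young's inequality,
$$
\int\omega\big(|\nabla T|^2+T|\nabla y|^2+T\chi|\nabla\bar p|^2\big)\lesssim\int\omega\big(T^{3/2}+\varepsilon^2T^2\big)\lesssim M^{1/2}\int\omega T .
$$
Where $\chi=0$ we have $|\bar u|\ge\Lambda^{-1}$, and so $|\nabla\bar p|\lesssim|\nabla T|+T^{1/2}|\nabla y|$ there. Consequently,
$$
\int\omega\big(|\nabla\bar p|^2+T|\nabla y|^2\big)\lesssim M^{1/2}\int\omega T.\tag{5.8}
$$

Next test the second equation in (5.3) with $\omega y$ and the first with $\omega\bar p$, and subtract. By the symmetry of $A$, (5.4) and (5.8),
$$
\begin{aligned}
\int\omega\big((y-g)y-(\bar u-u_0)\bar p\big)&=\int A\nabla\omega\cdot(y\nabla\bar p-\bar p\nabla y)\\
&\lesssim\varepsilon\int\omega T^{1/2}\big(|\nabla\bar p|+T^{1/2}|\nabla y|\big)\\
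&\lesssim\varepsilon M^{1/4}\int\omega T=\kappa\int\omega T .
\end{aligned}
$$
The constants here do not depend on $\kappa$. By (5.5), we can fix $\kappa$, depending only on $\Lambda$, so that
$$
\int\omega T\lesssim\int\omega\lesssim\varepsilon^{-d}\lesssim M^{d/4}.
$$
Taking the supremum over $x$ and using (5.7) gives $M\lesssim M^{d/4}$. Since $d\le3$, we conclude that $M\lesssim1$.

Now (5.8) gives, for all $x$ and $r$,
$$
\|\nabla y\|_{L^2(B(x,r))}+\|\nabla\bar p\|_{L^2(B(x,r))}\lesssim_r1.\tag{5.9}
$$
Together with (5.4), this proves (3.1).

**Step 4: the control cannot stay near one bound on a large ball.** The sets $E_a=\{\phi\le a+\tau\}$, $I$ and $E_b=\{\phi\ge b-\tau\}$ partition $\Omega$. By (H3) and (3.1),
$$
\bar u-u_0\ge\tau-C\mathbf 1_{\Omega\setminus E_b}.
$$
Test the first equation in (5.3) with $\omega=\omega_{x,\varepsilon}$, for a new $\varepsilon\in(0,1]$. Using (5.1) and (5.9),
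$$
\tau\int\omega-C\int_{\Omega\setminus E_b}\omega\le\mathfrak a(y,\omega)\lesssim\varepsilon\int\omega|\nabla y|\lesssim\varepsilon\int\omega .
$$
Fix $\varepsilon$ small, depending only on $\Lambda$. Then $\int_{\Omega\setminus E_b}\omega\gtrsim\int\omega\gtrsim1$. On the other hand,
$$
\int_{\Omega\setminus B(x,r)}\omega\le e^{-\varepsilon r/2}\int\omega_{x,\varepsilon/2}\lesssim e^{-\varepsilon r/2}.
$$
The same argument applies to $E_a$. Hence there are $r\ge1$ and $m>0$, depending only on $\Lambda$, such that
$$
|B(x,r)\setminus E_a|\ge2m,\qquad|B(x,r)\setminus E_b|\ge2m\qquad\text{for all }x.\tag{5.10}
$$

**Step 5: conclusion.** We use De Giorgi's intermediate value argument [2]. If $|I\cap B(x,r)|\ge m$, there is nothing to prove. Otherwise, by (5.10), both $E_a$ and $E_b$ meet $B(x,r)$ in measure at least $m$. In particular $a$ and $b$ are finite.

The function $\psi=\min(b-\tau,\max(a+\tau,\phi))$ is constant on each of these two sets, and the two values differ by at least $2\tau$. Also $\nabla\psi=\mathbf 1_I\nabla\phi$. By (H1), (5.2), Hölder's inequality and (5.9),
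$$
\tau m^{1/2}\le\|\psi-\langle\psi\rangle_x\|_{L^2(B(x,r))}\lesssim\|\mathbf 1_I\nabla\phi\|_{L^{5/3}(B(x,r+\Lambda))}\lesssim|I\cap B(x,r+\Lambda)|^{1/10}.
$$
This proves (3.2) with $R_0=r+\Lambda$. ∎

### A linear stability estimate

The next lemma adapts the decay mechanism of [8] to gradient discretisations, using exponential weights in the manner of Agmon [1]. It also covers the *continuous case*: $X_{\mathcal D}=H^1(\Omega)$, $\Pi_{\mathcal D}=\mathcal P={\rm Id}$ and $\nabla_{\mathcal D}=\nabla$. There, (L1) follows from (H1) with a larger constant, and (L2) holds with $v^\omega=\omega^2v$. From now on we write $\Pi$ for $\Pi_{\mathcal D}$.

**Lemma 5.2.** *Assume (H1)–(H2), and let $(\mathcal D,\mathcal T)$ be local or be the continuous case. Let $R\ge1$ and $m>0$, and let $\theta=\mathcal P\theta$ satisfy $0\le\theta\le1$ and $\int_{B(x,R)}\theta\ge m$ for all $x$. Suppose that $\eta,z\in X_{\mathcal D}$ satisfy, for all $v\in X_{\mathcal D}$,*
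$$
\mathfrak a_{\mathcal D}(\eta,v)+\alpha^{-1}(\theta\mathcal P\Pi z,\Pi v)=r_1(v),\qquad\mathfrak a_{\mathcal D}(z,v)-(\Pi\eta,\Pi v)=r_2(v).\tag{5.11}
$$
*There is $\gamma\in(0,1]$, depending only on $\Lambda,R,m$, such that for all $\omega\in\mathcal W_\gamma$,*
$$
\|\eta\|_\omega+\|z\|_\omega\lesssim_{R,m}\|r_1\|_{*,\omega}+\|r_2\|_{*,\omega}.
$$

*Proof.* Constants may depend on $R$ and $m$, but not on $\gamma\le1$. Set
$$
N=\|\eta\|_\omega+\|z\|_\omega,\qquad Z^2=\int\theta\omega^2|\mathcal P\Pi z|^2,\qquad E=\gamma N^2+\big(\|r_1\|_{*,\omega}+\|r_2\|_{*,\omega}\big)N .
$$

Fix $x$ and let $c=\langle\Pi z\rangle_x$. The cells that meet $B(x,R)$ lie in $B(x,R+1)$, so
$$
mc^2\le2\int_{B(x,R)}\theta|\mathcal P\Pi z|^2+2\|\Pi z-c\|_{L^2(B(x,R+1))}^2 .
$$
By (L1) and (5.2), it follows that
$$
\|\Pi z\|_{L^2(B(x,1))}^2\lesssim\int_{B(x,R+1+\Lambda)}\big(\theta|\mathcal P\Pi z|^2+|\nabla_{\mathcal D}z|^2\big).
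$$
Multiply by $\omega(x)^2$, integrate in $x$ and use (5.1) to obtain
$$
\|\omega\Pi z\|^2\lesssim Z^2+\|\omega\nabla_{\mathcal D}z\|^2.\tag{5.12}
$$

On each cell, $\omega$ is constant up to a relative error $O(\gamma)$. Thus $\|\omega\mathcal PG\|\lesssim\|\omega G\|$ for all $G\in L^2(\Omega)$. Moreover, by orthogonality,
$$
(\theta\mathcal P\Pi z,\omega^2\Pi z)-Z^2=\big(\theta\mathcal P\Pi z,(\omega^2-\mathcal P(\omega^2))(\Pi z-\mathcal P\Pi z)\big)=O(\gamma N^2).
$$

Test (5.11) with $v^\omega$, for $v\in\{\eta,z\}$. Property (L2) gives $\|v^\omega\|_{1/\omega}\lesssim N$ and
$$
\begin{aligned}
\big|(\omega^2A\nabla_{\mathcal D}\eta,\nabla_{\mathcal D}v)+\alpha^{-1}(\theta\mathcal P\Pi z,\omega^2\Pi v)\big|&\lesssim E,\\
\big|(\omega^2A\nabla_{\mathcal D}z,\nabla_{\mathcal D}v)-(\Pi\eta,\omega^2\Pi v)\big|&\lesssim E .
\end{aligned}
$$
Take $v=z$ in the first line and $v=\eta$ in the second. The gradient terms are equal, so $Z^2+\|\omega\Pi\eta\|^2\lesssim E$. The two remaining choices of $v$ give
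$$
\|\omega\nabla_{\mathcal D}\eta\|^2\lesssim Z\|\omega\Pi\eta\|+E\lesssim E,\qquad\|\omega\nabla_{\mathcal D}z\|^2\lesssim E^{1/2}N+E .
$$
With (5.12), we get $N^2\lesssim E+E^{1/2}N$, and hence $N^2\lesssim E$. For $\gamma$ small enough, the term $\gamma N^2$ is absorbed. ∎

For functions $s$ and $t$, let $Q(s,t)=(\beta(s)-\beta(t))/(s-t)$, with the value $1$ where $s=t$. Then $0\le Q\le1$.

### Proof of Theorem 3.3

(i) Let $\eta=\bar y_1-\bar y_2$, $z=\bar p_1-\bar p_2$ and $\theta=Q(\phi_1,\phi_2)$. Then $\bar u_1-\bar u_2=-\alpha^{-1}\theta z$. Hence (5.11) holds in the continuous case, with $r_1=f_1-f_2$ and $r_2=y_{d,2}-y_{d,1}$.

On the set $I$ of the first problem, (3.1) gives
$$
\theta\ge\min\big(1,\tau/|\phi_1-\phi_2|\big)\gtrsim1.
$$
By (3.2), Lemma 5.2 applies with $R=R_0$ and $m\gtrsim1$. This proves (i).

(ii) Define $\eta,z,\theta$ in the same way on $\Omega_1\cap D_r$, and put $\theta=1$ on the rest of $\Omega_1$. Again $\theta\gtrsim1$ on $I$. By (3.1), the functions $\eta$ and $z$ are bounded on $\Omega_1\cap D_r$. They satisfy (5.11) with zero right-hand sides for test functions that vanish outside a compact subset of $D_r$. Testing with $\eta$ and $z$ times the square of a cut-off gives
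$$
\|\eta\|_{H^1(\Omega_1\cap D_{r-1})}+\|z\|_{H^1(\Omega_1\cap D_{r-1})}\lesssim r^{d/2}.
$$

Let $\xi$ be a $1$-Lipschitz cut-off equal to $1$ on $D_{r-2}$ and $0$ outside $D_{r-1}$. Then $(\xi\eta,\xi z)$ solves (5.11) on $\Omega_1$, with
$$
r_1(v)=\int A_1\nabla\xi\cdot(\eta\nabla v-v\nabla\eta),\qquad r_2(v)=\int A_1\nabla\xi\cdot(z\nabla v-v\nabla z).
$$
Let $x_0$ be the centre of the balls and $\omega=e^{-\gamma|\cdot-x_0|}\in\mathcal W_\gamma$. Then $\|r_i\|_{*,\omega}\lesssim r^{d/2}e^{-\gamma r}\lesssim e^{-\gamma r/2}$. Lemma 5.2 completes the proof. ∎

### Proof of Theorem 3.4

We have no a priori local bound on the discrete adjoint, so we use a homotopy. Put $\hat u=\beta(\mathcal P\phi)$. For $(y_{\mathcal D},p_{\mathcal D})\in X_{\mathcal D}^2$ and $t\in[0,1]$, let $\phi_{\mathcal D}=-\alpha^{-1}\Pi p_{\mathcal D}$ and
$$
u^t=(1-t)\beta(\mathcal P\phi_{\mathcal D})+t\big(\hat u+\mathcal P(\phi_{\mathcal D}-\phi)\big).
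$$
Then
$$
u^t=\hat u+\theta\,\mathcal P(\phi_{\mathcal D}-\phi),\qquad\theta=(1-t)Q(\mathcal P\phi_{\mathcal D},\mathcal P\phi)+t .
$$
Let $(S_t)$ be the two equations of (3.3) with $u^t$ in place of $\bar u_h$. Their residual is continuous in $(t,y_{\mathcal D},p_{\mathcal D})$, and $(S_0)$ is the scheme. Define
$$
k(p_{\mathcal D})=\sup_x\|\mathcal P\phi_{\mathcal D}-\phi\|_{L^2(B(x,R_0))},\qquad k_0=\tfrac12\tau\mu^{1/2}.
$$

**Step 1: a conditional estimate.** Suppose that $(y_{\mathcal D},p_{\mathcal D})$ solves $(S_t)$ and that $k(p_{\mathcal D})\le k_0$. For any $\gamma\le1$,
$$
\|\mathcal P\phi-\phi\|_{L^2(B(x,R_0))}\le\Lambda e^{R_0}\mathcal E_{\rm loc},
$$
which is at most $k_0$ if $\varepsilon_0$ is small. By Chebyshev's inequality, each of $\mathcal P\phi$ and $\mathcal P\phi_{\mathcal D}$ is within $\tau$ of $\phi$ on $B(x,R_0)$, outside a set of measure at most $\mu/4$. By (3.2), both lie in $(a,b)$ on a subset of $B(x,R_0)$ of measure at least $\mu/2$. On this subset $\theta=1$. Lemma 5.2 therefore applies with $R=R_0$ and $m=\mu/2$, and this fixes $\gamma$.

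For any $y^*,p^*\in X_{\mathcal D}$, the differences $\eta=y_{\mathcal D}-y^*$ and $z=p_{\mathcal D}-p^*$ satisfy (5.11) with
$$
\begin{aligned}
r_1(v)&=\big\{(\bar u+f,\Pi v)-\mathfrak a_{\mathcal D}(y^*,v)\big\}+\big(\hat u-\bar u-\alpha^{-1}\theta\mathcal P(\Pi p^*-\bar p),\Pi v\big),\\
r_2(v)&=\big\{(\bar y-y_d,\Pi v)-\mathfrak a_{\mathcal D}(p^*,v)\big\}+(\Pi y^*-\bar y,\Pi v).
\end{aligned}\tag{5.13}
$$
Given $\omega\in\mathcal W_\gamma$, let $y^*$ and $p^*$ minimise $\operatorname{err}_\omega(\bar y,\cdot)$ and $\operatorname{err}_\omega(\bar p,\cdot)$. The forms in braces then have norms $\lesssim\operatorname{WS}_\omega(\bar y)$ and $\lesssim\operatorname{WS}_\omega(\bar p)$. Also $|\hat u-\bar u|\le|\mathcal P\phi-\phi|$. Hence $\|r_i\|_{*,\omega}\lesssim\mathcal E(\omega)$. Lemma 5.2 and the triangle inequality give
$$
\operatorname{err}_\omega(\bar y,y_{\mathcal D})+\operatorname{err}_\omega(\bar p,p_{\mathcal D})+\|\omega(\mathcal P\phi_{\mathcal D}-\phi)\|\le C_1\mathcal E(\omega),\tag{5.14}
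$$
with $C_1$ depending only on $\Lambda$. Taking $\omega=\omega_{x,\gamma}$ and decreasing $\varepsilon_0$, we obtain
$$
k(p_{\mathcal D})\le C_1e^{R_0}\varepsilon_0\le k_0/2.\tag{5.15}
$$

**Step 2: existence of a solution satisfying the estimate.** Consider the bounded open set
$$
\mathcal O=\big\{(y_{\mathcal D},p_{\mathcal D}):\ k(p_{\mathcal D})<k_0,\ \ \operatorname{err}_1(\bar y,y_{\mathcal D})+\operatorname{err}_1(\bar p,p_{\mathcal D})<C_1\mathcal E(1)+1\big\}.
$$
By Step 1, no $(S_t)$ has a solution on $\partial\mathcal O$.

For $t=1$ we have $\theta=1$. The system is then affine, and its linear part is invertible by Lemma 5.2. In this case (5.14) and (5.15) hold without any condition on $k(p_{\mathcal D})$, so the unique solution lies in $\mathcal O$. The Brouwer degree of the residual on $\mathcal O$ is thus nonzero for $t=1$, and hence for $t=0$.

The scheme therefore has a solution in $\mathcal O$. This solution satisfies (5.14), which implies (3.5) because $\beta$ is $1$-Lipschitz.

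**Step 3: uniqueness.** Let $(y',p',u')$ be another solution, and put $\eta=\bar y_{\mathcal D}-y'$ and $z=\bar p_{\mathcal D}-p'$. Then
$$
\|\Pi\eta\|^2=\mathfrak a_{\mathcal D}(z,\eta)=(\bar u_h-u',\mathcal P\Pi z)\le-\alpha\|\bar u_h-u'\|^2 .
$$
Hence $u'=\bar u_h$ and $\Pi\eta=0$. The equations now give $\nabla_{\mathcal D}\eta=\nabla_{\mathcal D}z=0$, so $\eta=0$ and $z=c1_{\mathcal D}$ for some $c$. By Step 1, there is a cell on which $a<\bar u_h<b$. The projection formula on this cell forces $c=0$. ∎

### Proof of Theorem 3.6

Use (5.13) with $t=0$, $y^*=R_{\mathcal D}\bar y$ and $p^*=R_{\mathcal D}\bar p$. By the definition of $R_{\mathcal D}$, the forms in braces equal $(\Pi y^*-\bar y,\Pi v)$ and $(\Pi p^*-\bar p,\Pi v)$. Lemma 5.2 then bounds $\|z\|_\omega$ by the right-hand side of the stated estimate. The result follows from
$$
|\tilde u_h-\bar u|\le\alpha^{-1}\big(|\Pi z|+|\Pi p^*-\bar p|\big).\qquad∎
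$$

### Proof of Corollary 3.7

The discretisation is local by Subsection 2.3, and its limit-conformity error vanishes. Lagrange interpolation and the Poincaré inequality on each cell give
$$
\mathcal E(\omega)\lesssim h\,\big\|\omega\big(|D^2\bar y|+|D^2\bar p|+|\nabla\bar p|\big)\big\| .
$$
By (3.1) and Lemma 5.1, $\mathcal E_{\rm loc}\lesssim h$. Thus (3.4) holds for $h\le h_0$, and (3.5) with $\omega=\omega_{x,\gamma}$ proves the first estimate.

For the second estimate, apply Theorem 3.6 with $\omega=1$. On a bounded convex domain, the Neumann solution of $-\Delta\xi+\xi=G$ satisfies $\|D^2\xi\|\le C\|G\|$, with $C$ independent of the domain [9, Theorem 3.2.1.3 and its proof]. The Aubin–Nitsche argument and (5.1) therefore give, for $\psi\in\{\bar y,\bar p\}$,
$$
\|\Pi R_{\mathcal D}\psi-\psi\|\lesssim h^2\|D^2\psi\|\lesssim h^2|\Omega|^{1/2}.
$$

It remains to estimate $\hat u-\bar u$. For $v\in H^1(\Omega)$,
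$$
|(\mathcal P\bar u-\bar u,v)|=|(\mathcal P\bar u-\bar u,v-\mathcal Pv)|\lesssim h^2|\Omega|^{1/2}\|\nabla v\| .
$$
The function $\hat u-\mathcal P\bar u$ vanishes outside $\Omega_{\rm cr}$ and is $O(h)$ on it. The Sobolev embedding $H^1\subset L^q$ holds uniformly on the convex sets $B(x,1)$. Using (5.1) twice,
$$
\begin{aligned}
|(\hat u-\mathcal P\bar u,v)|&\lesssim h\int_\Omega\Big(\int_{\Omega_{\rm cr}\cap B(x,1)}|v|\Big)dx\\
&\lesssim_q h^{2-1/q}\int_\Omega\|v\|_{H^1(B(x,1))}\,dx\lesssim h^{2-1/q}|\Omega|^{1/2}\|v\|_{H^1(\Omega)} .
\end{aligned}
$$
Inserting these three bounds in Theorem 3.6 completes the proof. ∎
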